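# Lower Bounds on the Proximal Weight in Regularized Stochastic Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakowitz's regularized stochastic decomposition algorithm justifies its cut dropping scheme by a proximal term whose weight is bounded away from zero. This paper examines how quickly the weight $u_k$ may vanish. For a prescribed nonincreasing sequence of weights and consistent tie breaking, the objective estimate converges almost surely to the optimal value on every problem if and only if $\sup_k ku_k=\infty$. The same criterion governs the optimality of the incumbents if a second subproblem is solved at the incumbent in each iteration. With one subproblem per iteration, as in the published algorithm, the critical exponent is $1/2$ rather than $1$. The condition $\sqrt k\,u_k\to\infty$ is sufficient. If $u_k=O((k\log\log k)^{-1/2})$, there is a degenerate four-variable problem on which the algorithm, with lowest-index tie breaking and with probability near one, forever reports the exact optimal value at a nonoptimal incumbent. The range between these last two conditions is left open.

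**Keywords:** stochastic programming, decomposition, cut dropping, regularization, law of the iterated logarithm

## Introduction

The subject of this paper is the regularized stochastic decomposition (RSD) algorithm of Yakowitz [13] for two-stage stochastic linear programs. RSD adds a term $u_k\|d\|^2$ to the master program of stochastic decomposition (SD) [4] so that inactive cuts can be discarded. The aim here is to find out how much regularization this requires.

The question arises twice in [13]. The computational study includes a method, called SDw, that drops cuts with no proximal term. It performs about as well as RSD, but no theory is offered for it. In addition, Appendix B of [13] reduces $u_k$ in order to lengthen the steps, and protects convergence with a floor $\hat u>0$.

Earlier analyses do not settle either point. Higle and Sen [5] use a constant weight, and Sen and Liu [11] keep the weight away from zero. Liu and Sen [8] let it grow, for quadratic problems. Asamov and Powell [1] allow it to vanish at any rate, but they enumerate finitely many outcomes and retain all cuts. Deterministic bundle methods with few cuts tolerate a wide range of weights [6, 7], but a stored cut never changes in those methods. In RSD every stored cut moves by $O(1/k)$ in iteration $k$, and even the value of the incumbent is only estimated.

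These two features lead to two different thresholds. The following statements concern nonincreasing weights and consistent tie breaking.

* **The movement of the cuts gives the threshold $1/k$.** If $ku_k$ is unbounded, the objective estimate converges almost surely to the optimal value. If it is bounded, the method can cycle on a two-variable problem. In particular, SDw can fail.
* **The estimation of the incumbent gives the threshold $1/\sqrt k$, up to a factor $\sqrt{\log\log k}$.** RSD discovers dual vertices only at candidate points. Under a weak proximal term, sampling noise can keep all later candidates away from the incumbent, whose true cost is then never seen. This failure requires degenerate data, and a subproblem solved at the incumbent removes it.

The convergence proof builds on the aggregate cut argument of Kiwiel [6], which was adapted to SD in [5, 13]. It also uses a martingale argument like that of Mairal et al. [9]. Its main new ingredient is a bound on the progress lost when reestimation overwrites an active cut. The oscillation in both counterexamples is borrowed from the standard bad example for "follow the leader" in online learning [12].

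Section 1 states the algorithm. Sufficient conditions are proved in Section 2 and the lower bounds in Section 3. Section 4 summarizes the results and what remains open.

## 1. The RSD method with a variable weight

The problem is

$$(\mathbf P)\qquad f^*=\min_{x\in X} f(x),\qquad f(x)=cx+E[Q(x,\tilde\omega)],$$

where $Q(x,\omega)=\min\{qy: Wy=\omega-Tx,\ y\ge0\}$. The assumptions of [13] apply throughout. The set $X\subseteq\mathbf R^{n_1}$ is a nonempty polytope, $\tilde\omega$ has compact support, and $\{\pi:\pi W\le q\}$ is a nonempty polytope. Let $V$ be the vertex set of the latter and $D$ the diameter of $X$. Put

$$\ell(x;\pi,\omega)=cx+\pi(\omega-Tx).$$

We multiply the cuts of iteration $k$ by $k$. A cut is then a sum of $k$ *terms*, $\sum_{t\le k}\ell(\cdot\,;\pi_t,\omega_t)$, where each $\pi_t$ lies in the set $V^k$ of vertices found so far. The cut is *built at* $x$ if each $\pi_t$ maximizes $\ell(x;\pi,\omega_t)$ over $V^k$.

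Tie breaking in this maximization is assumed to be *consistent*. This means that it follows a priority order on $V^k$ that changes only when $V^k$ does. The order of discovery qualifies, as does any fixed order on $V$.

Let $0<\mu<1$, let $\tau\ge1$ be an integer, and let $u_k\ge0$. Write $\kappa_k=2ku_k$.

**Algorithm: RSD with weights $u_k$**

*Step 0. (Initialize)* Let $z_1=x_0$ minimize $cx+Q(x,E[\tilde\omega])$ over $X$. Set $V^0=\emptyset$ and $k=1$.

*Step 1. (Sample)* Draw an independent observation $\omega_k$. Form $V^k$ by adding to $V^{k-1}$ an optimal dual vertex for $Q(z_k,\omega_k)$.

*Step 2. (Form and update cuts)* Build $C_k^k$ at $z_k$ and call its last term $\ell_k$. If $k=1$, set $x_1=z_1$, $\gamma_1=1$, $J^1=\{1\}$, and go to Step 5. Otherwise set $C_k^j=C_{k-1}^j+\ell_k$ for $j\in J^{k-1}$.

*Step 3. (Reestimate)* Rebuild $C_k^{\gamma_{k-1}}$ at $x_{k-1}$ if $C_k^k(x_{k-1})>C_k^{\gamma_{k-1}}(x_{k-1})$, or if it was last built $\tau$ iterations ago.

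*Step 4. (Test and drop cuts)* If
$$C_k^k(z_k)<C_k^{\gamma_{k-1}}(x_{k-1})-k\mu\Delta_{k-1},\tag{1}$$
set $(x_k,\gamma_k)=(z_k,k)$. Otherwise set $(x_k,\gamma_k)=(x_{k-1},\gamma_{k-1})$. Let $J^k=\{j:\lambda_{k-1}^j>0\}\cup\{\gamma_k,k\}$.

*Step 5. (Solve master)* With $M_k=\max_{j\in J^k}C_k^j$, let $z_{k+1}=x_k+d_k$ attain
$$\Theta_k=\min_{x\in X}\Big\{M_k(x)+\frac{\kappa_k}2\|x-x_k\|^2\Big\},$$
and let $\lambda_k^j$ be the multipliers of the cuts. Set
$$a_k=C_k^{\gamma_k}(x_k)/k,\qquad \Delta_k=a_k-M_k(z_{k+1})/k.$$
Increase $k$ and return to Step 1.

This is the algorithm of [13], with its first iteration made explicit. The point $x_k$ is the incumbent, $a_k$ is its estimated value, and $\Delta_k$ is the anticipated descent. The weight $u_k$, and any choice left open above, may depend on $\omega_1,\dots,\omega_k$.

We write RSD⁺ for the variant in which Step 1 also adds an optimal dual vertex for $Q(x_{k-1},\omega_k)$. Other versions of SD include such a second subproblem; see, for example, [10].

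## 2. Convergence analysis

For nonempty $U\subseteq V$, let $F_U(x,\omega)=\max_{\pi\in U}\ell(x;\pi,\omega)$ and $f_U(x)=E[F_U(x,\tilde\omega)]$. Thus $f_U\le f_V=f$. These functions are convex in $x$, uniformly Lipschitz, and uniformly bounded on $X$. A prime denotes a directional derivative in $x$. The first lemma collects the probabilistic facts needed in this section.

**LEMMA 1.** *With probability one, the following hold for every $U$.*

*(a) $\sup_{x\in X}|k^{-1}\sum_{t\le k}F_U(x,\omega_t)-f_U(x)|=O(k^{-1/3})$.*

*(b) The series $\sum_k[F_U(x_{k-1},\omega_k)-f_U(x_{k-1})]/k$ converges.*

*(c) $\liminf_n|Z_n|/\sqrt n<\infty$, where $Z_n=\sum_{k\le n}[f_U'(x_k;d_k)-F_U'(x_k,\omega_{k+1};d_k)]$.*

*(d) For each $j$, a set that equals $\operatorname{argmax}_{\pi\in U}\ell(z_j;\pi,\omega_t)$ for some $t\ge j$ does so for a positive limiting fraction of all $t$.*

*(e) If $V^k=U$ for all large $k$, then $f(z_k)-f_U(z_k)\to0$. For RSD⁺, also $f(x_k)-f_U(x_k)\to0$.*

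*Proof.* There are finitely many $U$. Part (a) follows from Hoeffding's inequality on a $k^{-1/3}$-net of $X$ and the Borel–Cantelli lemma. The partial sums in (b) form an $L^2$-bounded martingale. In (c), $Z_n$ is a martingale with bounded increments, so Fatou's lemma gives $E[\liminf Z_n^2/n]<\infty$. Part (d) is the strong law of large numbers, conditional on $\omega_1,\dots,\omega_{j-1}$.

For (e), the quantities $F_V(z_k,\omega_k)-F_{V^{k-1}}(z_k,\omega_k)$, $k\ge2$, are nonnegative and bounded. At most $|V|$ of them are nonzero, since each nonzero one yields a new vertex. Taking expectations gives $E\sum_k[f(z_k)-f_{V^{k-1}}(z_k)]<\infty$. For RSD⁺ the same argument applies at $x_{k-1}$. □

Fix a sample path on which Lemma 1 holds, and suppose that $u_k$ is nonincreasing. Let $U$ be the final value of $V^k$, and write

$$\hat F=F_U,\qquad \hat f=f_U,\qquad G_k=\sum_{t\le k}\hat F(\cdot,\omega_t).$$

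The letter $K$ denotes positive constants that may depend on the path and may change from line to line. We have $M_k\le G_k$ and $\kappa_k\le Kk$. For large $k$,

$$C_k^k(z_k)=G_k(z_k),\qquad \ell_k(z_k)=\hat F(z_k,\omega_k),\qquad 0\le G_k(x_k)-ka_k\le K.\tag{2}$$

The last bound holds because the incumbent cut was built fewer than $\tau$ iterations earlier.

Let $\bar C_k=\sum_j\lambda_k^jC_k^j$, which is a convex combination of the cuts. The optimality conditions of the master program give

$$\bar C_k(x)+\frac{\kappa_k}2\|x-x_k\|^2\ge\Theta_k+\frac{\kappa_k}2\|x-z_{k+1}\|^2,\qquad x\in X.\tag{3}$$

The next lemma is the weighted form of Lemma 2 of [13]. Neither it nor (3) requires monotone weights.

**LEMMA 2.** *For every $k$, $\Delta_k\ge2u_k\|d_k\|^2$.*

*Proof.* A cut just built at $x_k$ is at least as high there as every other cut. Step 2 adds the same function to all old cuts, and Step 3 rebuilds the incumbent cut whenever the new cut exceeds it at the incumbent. By induction, $M_k(x_k)=ka_k$. Now put $x=x_k$ in (3) and use $\bar C_k\le M_k$. □

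**LEMMA 3.** *The sequences $a_k$ and $\hat f(x_k)$ converge to a common limit. If the incumbent changes infinitely often, then $\liminf\Delta_k=0$. Whenever $\liminf\Delta_k=0$, the common limit is $\min_X\hat f$.*

*Proof.* Put $b_k=G_k(x_k)/k$, and let $I_k$ be the indicator of (1). By (2), for large $k$,

$$b_k\le \frac{G_k(x_{k-1})}k-\mu\Delta_{k-1}I_k=b_{k-1}+\frac{\hat F(x_{k-1},\omega_k)-b_{k-1}}k-\mu\Delta_{k-1}I_k.$$

The middle terms on the right form a convergent series by Lemma 1(a,b). Since $b_k$ is bounded and $\Delta_k\ge0$, it follows that $b_k$ has a limit $b$ and that $\sum_k\Delta_{k-1}I_k<\infty$. Together with (2) and Lemma 1(a), this proves the first two assertions.

Let $\hat x$ minimize $\hat f$ on $X$, and let $0<s<1$. Using $x_k+s(\hat x-x_k)$ as a trial point in the master program gives

$$a_k-\Delta_k\le(1-s)b_k+sG_k(\hat x)/k+u_1s^2D^2.$$

If $\liminf\Delta_k=0$, then $b\le\hat f(\hat x)+u_1sD^2$. Let $s\to0$. □

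Suppose next that the incumbent changes finitely often. Place the origin at the final incumbent, so that $z_{k+1}=d_k$ for large $k$, and let $\gamma$ be the index of its cut. By consistency, every cut built at $0$ from $U$ assigns the same term $\bar\ell_t$ to observation $t$.

Hence, for large $k$,
$$C_{k+1}^\gamma=C_k^\gamma+\ell_{k+1}-E_{k+1}.$$
Here $E_{k+1}=0$ unless the cut is rebuilt in iteration $k+1$. If it is, and the preceding rebuilding was in iteration $r$, then

$$E_{k+1}=\sum_{t=r+1}^{k+1}(\ell_t-\bar\ell_t),\qquad k+1-r\le\tau.\tag{4}$$

Define

$$s_k=\|d_{k+1}-d_k\|,\qquad g_k=\frac{G_k(d_k)-M_k(d_k)}k\ge0,$$

$$\phi_k=\ell_{k+1}-\lambda_k^\gamma E_{k+1},\qquad \psi_k=\hat F(0,\omega_{k+1})-\phi_k(d_{k+1}).$$

These quantities are uniformly bounded (on $X$, in the case of $\phi_k$), as is $\Delta_k$. Let $k_0$ be an iteration in which the incumbent cut is rebuilt, late enough for all statements made "for large $k$" here and in Appendix A. In the rest of this section and in Appendix A, an unmarked sum runs over $k_0\le k\le n$.

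**LEMMA 4.** *If the incumbent changes finitely often, then for all $n\ge k_0$,*

$$\frac1K\sum\kappa_k(s_k^2+g_k^2+\Delta_k^2)\le K+\sum\Big(\psi_k+u_kD^2+\frac1k\Big).$$

*Proof.* Put

$$P_k=M_{k+1}(d_{k+1})-\phi_k(d_{k+1})+\frac{\kappa_k}2\|d_{k+1}\|^2-\Theta_k.$$

Cuts with positive multipliers are retained, so $M_{k+1}\ge\bar C_k+\phi_k$. By (3),

$$P_k\ge\kappa_ks_k^2/2.\tag{5}$$

The new cut and (2) give $M_{k+1}(d_{k+1})\ge G_k(d_k)-K-Kks_k$. Also $\frac{\kappa_k}2(\|d_{k+1}\|^2-\|d_k\|^2)\ge-Kks_k$. Therefore

$$g_k\le P_k/k+K(s_k+1/k).$$

Multiply by $g_k$. Using $g_k\le K$ on the first term and the arithmetic–geometric mean inequality on the second, we obtain

$$g_k^2\le K(P_k/k+s_k^2+k^{-2}).\tag{6}$$

Test (1) fails in iteration $k+1$. By (2), this implies $G_k(d_k)\ge ka_k-k\mu\Delta_k-K$, that is,

$$g_k\ge(1-\mu)\Delta_k-K/k.\tag{7}$$

Since $\kappa_k\le Kk$, inequalities (5)–(7) yield

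$$\kappa_k(s_k^2+g_k^2+\Delta_k^2)\le K(P_k+1/k).\tag{8}$$

Finally, let $\Phi_k=G_k(0)-\Theta_k+\kappa_kD^2/2$, which is nonnegative. Because $\kappa_{k+1}-\kappa_k\le2u_k$,

$$\Phi_{k+1}-\Phi_k=\psi_k-P_k+\frac{\kappa_{k+1}-\kappa_k}2\big(D^2-\|d_{k+1}\|^2\big)\le\psi_k-P_k+u_kD^2.$$

Sum over $k$ and apply (8). □

The bound $\psi_k\le K$ will suffice for the threshold $1/k$. The threshold $1/\sqrt k$ needs the following finer estimate, which is proved in Appendix A.

**LEMMA 5.** *If the incumbent changes finitely often and the final incumbent minimizes $\hat f$ on $X$, then for all $n\ge k_0$,*

$$\sum\psi_k\le Z_n+K+K\sum(s_k+g_k+1/k).$$

**THEOREM 1.** *Apply RSD or RSD⁺ to $(\mathbf P)$ with nonincreasing weights and consistent tie breaking. With probability one, the following implications hold.*

*(a) If the incumbent changes infinitely often, then $a_k\to f^*$ and $f(x_k)\to f^*$.*

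*(b) If $\sup_kku_k=\infty$, then $a_k\to f^*$. In this case also $f(x_k)\to f^*$, provided that the algorithm is RSD⁺ or that every $f_U$ has a unique minimizer on $X$.*

*(c) If $\sqrt k\,u_k\to\infty$, then $a_k\to f^*$ and $f(x_k)\to f^*$.*

*Proof.* (a) By Lemma 3, $a_k$ and $\hat f(x_k)$ tend to $\min\hat f\le f^*$. Since $x_k=z_{\gamma_k}$ and $\gamma_k\to\infty$, Lemma 1(e) gives $f(x_k)-\hat f(x_k)\to0$. As $f(x_k)\ge f^*$, the claim follows.

In (b) and (c) we may therefore assume that there is a final incumbent, located at $0$.

(b) Lemma 4 gives $\sum\kappa_k(g_k^2+\Delta_k^2)\le Kn$. For $n/2\le k\le n$ we have $\kappa_k\ge\kappa_n/2$. So, for large $n$, some such $k$ satisfies $g_k^2+\Delta_k^2\le K/\kappa_n$. Thus $g_k$ and $\Delta_k$ tend to zero along a common subsequence. By Lemma 3, $a_k\to\hat f(0)=\min\hat f\le f^*$.

Along the same subsequence, Lemma 1(a,e) gives

$$f^*\le f(z_{k+1})=G_k(d_k)/k+o(1)=g_k+a_k-\Delta_k+o(1)\to\hat f(0).$$

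Hence

$$\lim a_k=\hat f(0)=\min_X\hat f=f^*.\tag{9}$$

For RSD⁺, Lemma 1(e) gives $f(0)=\hat f(0)$. In the other case, (9) and $\hat f\le f$ show that every solution of $(\mathbf P)$ minimizes $\hat f$. By uniqueness, that solution is $0$.

(c) Relation (9) holds, so Lemma 5 applies. Insert it into Lemma 4. The terms $K(s_k+g_k)$ can be absorbed into the left side at a cost of $K/\kappa_k$ each. Both $1/\kappa_k$ and $1/k$ are $O(u_k)$. Together with Lemma 2, this gives

$$\sum u_k\cdot ku_k^2\|d_k\|^4\le K\Big(1+|Z_n|+\sum u_k\Big).$$

Now $n^{-1/2}\sum u_k\to\infty$. By Lemma 1(c), the right side is at most $K\sum u_k$ for infinitely many $n$. Hence $\liminf ku_k^2\|d_k\|^4<\infty$, and so $\liminf\|d_k\|=0$. Lemma 1(e) and continuity give $f(0)=\hat f(0)=f^*$. □

For fixed remaining data, the uniqueness condition in (b) holds for Lebesgue almost every $c$. Indeed, $\min_Xf_U$ is a finite concave function of $c$, and the minimizer is unique wherever that function is differentiable.

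The halving rule in Appendix B of [13] acts only when the incumbent changes. The following corollary shows that its floor $\hat u$ can be removed.

**COROLLARY 1.** *Suppose that tie breaking is consistent, and that the weights are positive, nonincreasing, and reduced only in iterations in which the incumbent changes. Then $f(x_k)\to f^*$ with probability one.*

*Proof.* Either Theorem 1(a) applies, or $u_k$ is eventually a positive constant and Theorem 1(c) applies. □

## 3. Lower bounds on the weight

Each example is specified by giving every scenario a finite list of affine functions, called *pieces*. The next lemma turns such a description into a problem $(\mathbf P)$.

**LEMMA 6.** *Let a polytope $X$, a point $x_0\in X$, and finitely many scenarios with their lists be given. Assume that there are at least two scenarios and that all have positive probability. Then there is a problem $(\mathbf P)$ with $c=0$ such that:*

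*(a) in each scenario, $Q$ is the maximum of that scenario's pieces on $X$;*

*(b) Step 0 returns $x_0$;*

*(c) each entry of each list has its own dual vertex, and the term assigned to an observation in any cut is an already found piece from that observation's list.*

*Proof.* Use the subproblem

$$\min\{y^+-y^-:\ y^+-y^--y_i=\omega_i-T_ix\ \text{ for all } i,\ \ y^+,y^-,y_i\ge0\}.$$

Its dual feasible set is the unit simplex, and its value is $\max_i(\omega_i-T_ix)$.

Choose $H$ larger than the absolute value of every piece on $X$. For each entry $p$ of each list, include a row that equals $p(x)$ in its own scenario and $p(x)-L$ in the others. Include also the deterministic rows $\pm(x-x_0)_i-H-D$, $1\le i\le n_1$.

Take $L$ large. In a given scenario, all rows outside its list are then at most $-H$ on $X$. This proves (a). It also proves (c), because Step 1 finds a piece from the list of each observation. At $E[\tilde\omega]$, all list rows are below $-H-D$ on $X$. So $Q(x,E[\tilde\omega])=\|x-x_0\|_\infty-H-D$, which proves (b). □

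The two examples share a framework. Fix $0<\varepsilon<1$ and put $\eta=\varepsilon/20$. One scenario, called *common*, has probability $1-\eta$, and the others are called *rare*. Let $N_k$ count the rare observations among the first $k$. The sequence $N_k/k$ is a reversed martingale with mean $\eta$. By Doob's inequality, with probability at least $1-\varepsilon/2$,

$$N_k\le k/10\quad\text{for all }k.\tag{10}$$

On this event the first nine observations are common.

We take $x_0=0$ and prove by induction that

$$x_k=0,\qquad\gamma_k=1,\qquad J^k=\{1,2,k\}\qquad(k\ge2).\tag{11}$$

Write $S_k=C_k^2$. In each example $S_k(x)+\kappa_k\|x\|^2/2$ has a unique minimizer $z$ on $X$. The inductive step consists of three checks:

* (A) $C_k^1(z)<S_k(z)$;
* (B) $C_k^k(z)<S_k(z)$, if $k\ge3$;
* (C) $C_{k+1}^{k+1}(z)>0\ge C_{k+1}^1(0)$.

By (A) and (B), $z_{k+1}=z$ and only cut 2 has a positive multiplier. By (C) and Lemma 2, the candidate is rejected, so (11) holds for $k+1$.

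In checking (A), let $r$ be the iteration in which cut 1 was last built. Cuts 1 and 2 share all terms after the $r$th, so only the first $r$ terms need to be compared.

### Weights of order $1/k$

**THEOREM 2.** *For every $\Gamma>0$ and $0<\varepsilon<1$ there is a problem $(\mathbf P)$, with two first-stage variables and two scenarios, that has the following property. Run RSD or RSD⁺ with any $\mu$, $\tau$ and tie breaking, and with any weights $0\le u_k\le\Gamma/k$. Then, with probability at least $1-\varepsilon$,*

$$x_k=x_0\ \text{ for all }k,\qquad f(x_0)>f^*,\qquad\liminf a_k>f^*.$$

*Proof.* Multiplying all pieces by $4\Gamma$ has the same effect on the iterates as dividing the weights by $4\Gamma$. We may therefore assume that $\kappa_k\le1/2$.

Let $X=\{(v,w):|v-1|+|w|\le1\}$. Give both scenarios the following list, shown with its values at the vertices of $X$.

| piece | $(0,0)$ | $(2,0)$ | $(1,-1)$ | $(1,1)$ |
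|---|---|---|---|---|
| $p_0=-16v$ | $0$ | $-32$ | $-16$ | $-16$ |
| $p_1=v+2w-1$ | $-1$ | $1$ | $-2$ | $2$ |
| $p_-=-8w-4$ | $-4$ | $-4$ | $4$ | $-12$ |
| $p_+=8w-4$ | $-4$ | $-4$ | $-12$ | $4$ |

Then $f(0,0)=0$ and $f^*\le f(1/2,0)=-1/2$.

Assume (10). The first cut is $p_0$, so $z_2=(2,0)$. The second is $S_2=2p_1$. It is positive at $z_2$, while every piece is nonpositive at the origin. Hence $z_2$ is rejected and (11) holds for $k=2$.

Add to the induction hypothesis that

$$S_k=2v+4(-1)^kw+6-4k.\tag{12}$$

At $z=(1,-(-1)^k)$, the gradient of $S_k+\kappa_k\|x\|^2/2$ is $(2+\kappa_k,\,(-1)^k(4-\kappa_k))$. Since $4-\kappa_k>2+\kappa_k$, the point $z$ is the unique minimizer on $X$. Moreover $S_k(z)=4-4k$. The common copies of $p_-$ and $p_+$ are found in iterations 3 and 4, when they are first needed.

(A) Every term of $S_k$ is at least $-12$ at $z$. Among the first $r$ terms of cut 1, the common ones equal $-16$ at $z$ and the rare ones are at most $4$. Hence $C_k^1(z)-S_k(z)\le-4(r-N_r)+16N_r<0$.

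(B) The cut $C_k^k$ was built at the vertex opposite to $z$. Hence $C_k^k(z)\le-12(k-N_k)+4N_k<4-4k$.

(C) We have $C_{k+1}^{k+1}(z)\ge4(k+1-N_{k+1})-16N_{k+1}>0$, and every piece is nonpositive at the origin.

In either scenario $\ell_{k+1}=-8(-1)^kw-4$, which gives (12) for $k+1$. This completes the induction.

Finally, at most $N_k+\tau$ terms of cut 1 are nonzero at the origin, and each is at least $-4$ there. Thus $\liminf a_k\ge-2/5>f^*$. □

The method SDw of [13] has $u_k=0$, but it also retains cuts that are tight at the incumbent. This changes nothing in the example. The rare copy of $p_1$ is never found, so every term of a cut with index at least 3 is $p_+$ or $p_-$. Such a cut equals $-4k$ at the origin, whereas $C_k^1(0)\ge-4(k-1)$. Theorem 2 therefore applies to SDw as well.

Theorems 1(b) and 2 together give an exact criterion.

**COROLLARY 2.** *For a prescribed nonincreasing sequence $u_k\ge0$ and consistent tie breaking, the following are equivalent:*

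*(a) $\sup_kku_k=\infty$;*

*(b) on every problem $(\mathbf P)$, RSD satisfies $a_k\to f^*$ almost surely;*

*(c) on every problem $(\mathbf P)$, RSD⁺ satisfies $f(x_k)\to f^*$ almost surely.*

### Weights just below $1/\sqrt k$

RSD⁺ cannot be replaced by RSD in Corollary 2(c). In the next example, one coordinate oscillates as before and causes each new cut to be dropped. Two other slopes of the surviving cut perform reflected random walks, whose sum grows at least like $\sqrt{k/\log\log k}$. This growth matches the proximal term and keeps the candidates away from the incumbent. One costly piece, which is active only near the incumbent, is never found.

**THEOREM 3.** *For every $\Gamma\ge1$ and $0<\varepsilon<1$ there is a problem $(\mathbf P)$, with four first-stage variables and three scenarios, that has the following property. Run RSD with any $\mu$ and $\tau$, and with any weights*

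$$0\le u_k\le\frac{\Gamma}{\sqrt{k\log\log(k+15)}}.$$

*Resolve ties between dual vertices, both in Step 1 and in building cuts, in favor of the lowest row index. Then, with probability at least $1-\varepsilon$,*

$$x_k=x_0,\qquad a_k=f^*,\qquad f(x_k)=f^*+1\qquad\text{for all }k.$$

*Proof.* **The random walk.** Label the scenarios by $\xi\in\{0,1,-1\}$, with probabilities $1-\eta$, $\eta/2$, $\eta/2$. Put

$$R_k=\sum_{t\le k}\xi_t,\qquad\rho_k=\max_{t\le k}|R_t|,\qquad\varphi(k)=\sqrt{k/\log\log(k+15)}.$$

The laws of the iterated logarithm of Hartman and Wintner [3] and of Chung [2] state that, almost surely,

$$\limsup\frac{|R_k|}{\sqrt{k\log\log k}}=\sqrt{2\eta},\qquad\liminf\frac{\rho_k}{\sqrt{k/\log\log k}}=\pi\sqrt{\eta/8}.$$

So there is a constant $\Lambda\ge1$ such that, with probability at least $1-\varepsilon/2$,

$$\rho_{k+1}\le\Lambda k/\varphi(k)\quad\text{and}\quad1+\rho_k\ge\varphi(k)/\Lambda\qquad\text{for all }k\ge1.\tag{13}$$

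Assume (10) and (13). Choose $\sigma\le1/(200\Lambda\Gamma)$ such that $2/\sigma$ is an odd positive integer, and put $\delta=\sigma/(4\Lambda\Gamma)$. Let $\theta_k=\min\{1,1/\kappa_k\}$, where $1/0=\infty$. Since $\kappa_k\le2\Gamma\varphi(k)$ and $2\Gamma\varphi(k)\ge1$, we have $\theta_k\ge1/(2\Gamma\varphi(k))$. Hence

$$\sigma\rho_{k+1}\le k\theta_k/100.\tag{14}$$

Define $A_0=B_0=1$ and

$$A_k=\max\{A_{k-1}+\sigma\xi_k,\,-\sigma/2\},\qquad B_k=\max\{B_{k-1}-\sigma\xi_k,\,-\sigma/2\}.$$

Both are odd multiples of $\sigma/2$, so each is either positive or equal to $-\sigma/2$. By considering the last visit to $-\sigma/2$, if there is one, we see that each is at most $1+2\sigma\rho_k$.

The sum $A_k+B_k$ is nondecreasing and starts at 2. Since $A_t\ge1+\sigma R_t$ and $B_t\ge1-\sigma R_t$, we also have $A_t+B_t\ge1+\sigma|R_t|-\sigma/2$. It follows that

$$\max\{1,\ \sigma(1+\rho_k)/2\}\le\max\{A_k,B_k\}\le1+2\sigma\rho_k.\tag{15}$$

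**The problem.** Let $x=(v,w,\alpha,\beta)$ and $X=[0,1]\times[-1,1]\times[-\sigma/2,1]^2$. Put

$$p_0=-8(v+\alpha+\beta),\qquad p_1=4v-\frac{w+\alpha+\beta}2,\qquad h=\frac1\eta\Big(1-\frac{4(\alpha+\beta)}\delta\Big).$$

The lists are as follows, with $p_0$ placed in the first row of the subproblem.

| scenario | pieces |
|---|---|
| $\xi=0$ | $p_0,\quad p_1,\quad\pm2w$ |
| $\xi=1$ | $\pm2w+\sigma(\beta-\alpha),\quad\pm2w-\sigma\alpha,\quad h$ |
| $\xi=-1$ | $\pm2w-\sigma(\beta-\alpha),\quad\pm2w-\sigma\beta,\quad h$ |

In every scenario $Q\ge\sigma\xi(\beta-\alpha)$, so $f\ge0$. Also $f(0,0,1,1)=0$ and $f(0)=\eta h(0)=1$. Thus $f^*=0$. All pieces other than $h$ vanish at the origin. It therefore suffices to prove (11) and that neither copy of $h$ is ever found.

**The first two iterations.** The tie rule makes $p_0$ the first cut. So $z_2=(t,w,t,t)$ with $t=\min\{1,8/\kappa_1\}$ and $|w|\le t$; in fact $w=0$ unless $\kappa_1=0$. At this point $p_1\ge5t/2$, which exceeds the other common pieces. Hence $S_2=2p_1$, the candidate is rejected, and (11) holds for $k=2$.

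**The next candidate.** Add to the induction hypothesis that $h$ has not been found and that

$$S_k=8v-(-1)^kw-A_k\alpha-B_k\beta.\tag{16}$$

Write $\theta=\theta_k$. The minimization that defines $z$ separates by coordinates, and its unique solution is $z=(0,(-1)^k\theta,\bar\alpha,\bar\beta)$. Here $\bar\alpha=\min\{1,A_k/\kappa_k\}$ if $A_k>0$, and $\bar\alpha=-\sigma\theta/2$ otherwise. The coordinate $\bar\beta$ is obtained from $B_k$ in the same way.

Let $m=\max\{\bar\alpha,\bar\beta\}$. By (13) and (15),

$$m\ge\max\{\theta,\delta\},\qquad|\bar\alpha|,|\bar\beta|\le m\le1,\qquad\bar\alpha+\bar\beta\ge3m/4.$$

Consequently $p_0(z)\le-6m$ and $h(z)\le-2$, and every other piece has absolute value at most $3m$ at $z$. Since $p_1(z)\le\theta/2$, the unique largest common piece at $z$ is $2(-1)^kw$. The two common pieces $\pm2w$ are thus found in iterations 3 and 4, when they are first needed.

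(A) By the tie rule, the common terms among the first $r$ terms of cut 1 are $p_0$. Hence

$$C_k^1(z)-S_k(z)\le-3m(r-N_r)+6mN_r<0.$$

(B) Let $k\ge3$. If $A_k>0$, then (15) gives $\bar\alpha\le(1+2\sigma\rho_k)\theta$, and so

$$A_k\bar\alpha\le\bar\alpha+2\sigma\rho_k\le\theta+4\sigma\rho_k.$$

The final bound also holds if $A_k=-\sigma/2$, and it holds likewise for $B_k\bar\beta$. By (14),

$$S_k(z)\ge-3\theta-8\sigma\rho_k\ge-1.08\,k\theta.$$

The $w$-coordinates of $z_k$ and $z$ have opposite signs, so each common term of $C_k^k$ equals $-2\theta$ at $z$. The term of a rare observation $t$ is at most $3\theta+\sigma\xi_t(\bar\beta-\bar\alpha)$ at $z$, since this bounds every piece in its list. Therefore

$$C_k^k(z)\le-2k\theta+5N_k\theta+2\sigma\rho_k\le-1.48\,k\theta<S_k(z).$$

**The update.** Thus $z_{k+1}=z$. The largest piece at $z$ in scenario $\xi_{k+1}$ is unique and is not $h$. It is

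$$\ell_{k+1}=2(-1)^kw+\begin{cases}0,&\xi_{k+1}=0,\\-\sigma\alpha+\sigma\beta\,\mathbf 1[B_k>0],&\xi_{k+1}=1,\\-\sigma\beta+\sigma\alpha\,\mathbf 1[A_k>0],&\xi_{k+1}=-1.\end{cases}$$

So $h$ is still not found, and adding $\ell_{k+1}$ to $S_k$ gives (16) for $k+1$.

(C) Before the first occurrence of $\xi=1$ we have $B_t\ge1$. That occurrence therefore finds one of the pieces $\pm2w+\sigma(\beta-\alpha)$. The symmetric statement holds for $\xi=-1$. Hence, in the cut built at $z$, the term of each rare observation $t$ is at least $-2\theta+\sigma\xi_t(\bar\beta-\bar\alpha)$ at $z$. Each common term equals $2\theta$ there. By (10) and (14),

$$C_{k+1}^{k+1}(z)\ge2\theta(k+1-2N_{k+1})-2\sigma\rho_{k+1}>0=C_{k+1}^1(0).$$

This completes the induction. □

Lemma 1 of [13] asserts that the estimated value of the incumbent is asymptotically exact. It is carried over from [4] on the grounds that it is independent of the form of the master program. Theorem 3 shows that, when subproblems are solved only at candidates, this property does depend on the master program. For the weights bounded away from zero that are used in [13], and consistent tie breaking, the property holds by Theorem 1(c).

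## 4. Summary

The proximal term in RSD serves two purposes. It damps the effect of the cut updates, for which the exact requirement on nonincreasing weights is $\sup_kku_k=\infty$. It also brings candidates close enough to the incumbent to reveal the incumbent's true cost. In the worst case this second purpose requires much larger weights.

For $u_k=k^{-p}$ and consistent tie breaking, the table shows which conclusions are guaranteed almost surely on every problem $(\mathbf P)$.

| | $0\le p<1/2$ | $p=1/2$ | $1/2<p<1$ | $p\ge1$, or $u_k=0$ |
|---|---|---|---|---|
| RSD: $a_k\to f^*$ | yes | yes | yes | no |
| RSD⁺: $f(x_k)\to f^*$ | yes | yes | yes | no |
| RSD: $f(x_k)\to f^*$ | yes | open | no | no |

The range between Theorems 1(c) and 3, a factor of $\sqrt{\log\log k}$, is not resolved here. The example of Theorem 3 is degenerate, as Theorem 1(b) shows it must be. It also relies on the stated tie rule and on the dropping rule of Step 4. All of the results concern the linear cut update of [13]. The thresholds for the scaling update of [4, 5] may be different.

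## Appendix A. Proof of Lemma 5

Let $U_t=\operatorname{argmax}_{\pi\in U}\ell(0;\pi,\omega_t)$, and define

$$H_t(x)=\max_{\pi\in U_t}\ell(x;\pi,\omega_t)=\hat F(0,\omega_t)+\hat F'(0,\omega_t;x).$$

Split the error of the incumbent's term into two parts,

$$e_t=\hat F(\cdot,\omega_t)-H_t,\qquad\bar e_t=H_t-\bar\ell_t.$$

Both parts are nonnegative and uniformly Lipschitz, and $\ell_t-\bar\ell_t\le e_t+\bar e_t$. We will bound $\bar e_t$ by the gap $g_k$. The part $e_t$ will cancel against the other terms of $\psi_k$.

The vertex $\bar\pi_t$ used in $\bar\ell_t$ is the first element of $U_t$ in the priority order. Hence

$$\bar e_t(x)=\max_{\pi\in U_t}(\bar\pi_t-\pi)Tx$$

depends on $t$ only through $U_t$. Apply Lemma 1(d) with $j=\gamma$. There are finitely many subsets of $U$, so there is $\zeta>0$ with the following property. For large $k$ and every $t\ge\gamma$, at least $\zeta k$ indices $i\le k$ have $U_i=U_t$.

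Suppose that $\lambda_k^\gamma>0$. Then $C_k^\gamma(d_k)=M_k(d_k)$. Moreover, $C_k^\gamma$ differs from $\sum_{i\le k}\bar\ell_i$ in fewer than $\tau$ terms. For every $t\ge\gamma$, therefore,

$$\zeta k\,\bar e_t(d_k)\le\sum_{i\le k}\bar e_i(d_k)\le G_k(d_k)-\sum_{i\le k}\bar\ell_i(d_k)\le kg_k+K.\tag{17}$$

Now let $r\ge k_0$ and $k+1$ be consecutive iterations in which the incumbent cut is rebuilt. Use the Lipschitz property to move the argument of $e_t$ from $d_{k+1}$ to $d_{t-1}$, and the argument of $\bar e_t$ from $d_{k+1}$ to $d_k$. Then (4) and (17) give

$$\lambda_k^\gamma E_{k+1}(d_{k+1})\le\sum_{i=r}^ke_{i+1}(d_i)+K\Big(g_k+\frac1k+\sum_{i=r}^ks_i\Big).$$

This also holds when $\lambda_k^\gamma=0$, because the right side is nonnegative. The ranges $r\le i\le k$ belonging to different rebuildings are disjoint. Consequently

$$\sum\lambda_k^\gamma E_{k+1}(d_{k+1})\le\sum e_{k+1}(d_k)+K\sum(s_k+g_k+1/k).\tag{18}$$

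On the other hand, (2) gives $\ell_{k+1}(d_{k+1})\ge\hat F(d_k,\omega_{k+1})-Ks_k$. By the definition of $e_{k+1}$,

$$\hat F(0,\omega_{k+1})-\ell_{k+1}(d_{k+1})\le-e_{k+1}(d_k)-\hat F'(0,\omega_{k+1};d_k)+Ks_k.\tag{19}$$

Sum (19) over $k$ and add (18). The terms $e_{k+1}(d_k)$ cancel, leaving

$$\sum\psi_k\le-\sum\hat F'(0,\omega_{k+1};d_k)+K\sum(s_k+g_k+1/k).$$

Since $0$ minimizes $\hat f$ on $X$ and $d_k\in X$, we have $\hat f'(0;d_k)\ge0$. Hence $-\sum\hat F'(0,\omega_{k+1};d_k)\le Z_n-Z_{k_0-1}$, and the lemma follows. □

## References

1. T. Asamov and W.B. Powell, "Regularized decomposition of high-dimensional multistage stochastic programs with Markov uncertainty," SIAM J. Optim. vol. 28 pp. 575–595, 2018.
2. K.L. Chung, "On the maximum partial sums of sequences of independent random variables," Trans. Amer. Math. Soc. vol. 64 pp. 205–233, 1948.
3. P. Hartman and A. Wintner, "On the law of the iterated logarithm," Amer. J. Math. vol. 63 pp. 169–176, 1941.
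4. J.L. Higle and S. Sen, "Stochastic decomposition: An algorithm for two-stage linear programs with recourse," Math. Oper. Res. vol. 16 pp. 650–669, 1991.
5. J.L. Higle and S. Sen, "Finite master programs in regularized stochastic decomposition," Math. Prog. vol. 67 pp. 143–168, 1994.
6. K.C. Kiwiel, Methods of Descent for Nondifferentiable Optimization, Lecture Notes in Mathematics no. 1133, Springer-Verlag: Berlin, 1985.
7. J. Liang and R.D.C. Monteiro, "A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes," arXiv:2003.11457, 2020.
8. J. Liu and S. Sen, "Asymptotic results of stochastic decomposition for two-stage stochastic quadratic programming," SIAM J. Optim. vol. 30 pp. 823–852, 2020.
9. J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," J. Mach. Learn. Res. vol. 11 pp. 19–60, 2010.
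10. B. Rabecq, A. Sun, F. Zhao, T. Zheng, X. Wang, and Y. Zhang, "Stochastic optimization for resource adequacy in capacity markets with storage and renewables," arXiv:2603.02404, 2026.
11. S. Sen and Y. Liu, "Mitigating uncertainty via compromise decisions in two-stage stochastic linear programming: Variance reduction," Oper. Res. vol. 64 pp. 1422–1437, 2016.
12. S. Shalev-Shwartz, "Online learning and online convex optimization," Found. Trends Mach. Learn. vol. 4 pp. 107–194, 2012.
13. D.S. Yakowitz, "A regularized stochastic decomposition algorithm for two-stage stochastic linear programs," Comput. Optim. Appl. vol. 3 pp. 59–81, 1994.
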